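# Sharp Regret Trade-offs for Multi-Level Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits with $k$ arms, $n$ rounds and $l$ objectives ranked by priority, and ask which vectors of worst-case regrets are achievable. Earlier work stated a characterization up to a factor $O(k\log(nk))$. We determine the regret Pareto front up to an absolute constant for all $n\ge k$ and all $l$. The factor tends to one, uniformly in $k$ and $l$, wherever all regrets are large compared with $\sqrt{kn}$.

For two objectives the front is the curve $\rho_1^2\rho_2=\frac2e(k-1)n^2$. For more objectives, this trade-off holds between the primary objective and each of the others, and there is just one further family of constraints: the regrets on any $p\le k$ non-primary objectives sum to at least $2n(p-1)$. This also corrects the earlier characterization for $l\ge3$.

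## 1 Introduction

In a multi-level, or lexicographic, bandit problem, each pull of an arm returns one reward for each of $l$ ranked objectives. A treatment may be judged first by its efficacy and then by its side effects, for example. Performance on every objective is compared with that of the arm whose mean vector is lexicographically largest. The objectives compete, because checking whether an arm is slightly better on the first objective takes many pulls, and each pull can be expensive on the second.

The manuscript *Multi-Level Regret Minimization for Multi-Armed Bandits* [MLR, 2020] describes this competition by the *regret Pareto front*, the set of undominated vectors of worst-case regrets. Its main result states that a family of phased elimination algorithms comes within a factor $\lambda=O(k\log(nk))$ of every point of the front. Closing the gap is left open there.

We close this gap and also identify the leading constant. Suppose there are two objectives and the primary regret may be at most $\rho_1$, where $\sqrt{kn}\ll\rho_1\ll k^{1/4}n^{3/4}$. Then the smallest possible secondary regret is
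$$
(1+o(1))\,\frac{2(k-1)n^2}{e\,\rho_1^2}.
$$
At either end of this range, one of the two regrets reaches the single-objective minimax order $\sqrt{kn}$.

The constant comes from a one-sided sequential test of each arm against a baseline. The difficulty is that the tests are cheap only if the baseline is close to the best primary mean, and estimating that mean directly to the required accuracy would exceed the secondary budget. We obtain the baseline from a short run on a scalarized reward. If this run is poor on the primary objective, it must have *negative* regret on the secondary objective. With the right weight, that gain pays for repairing the baseline.

Our contributions are as follows. (1) A lower bound with the sharp constant and the correct dependence on $k$. (2) Linear lower bounds for three or more objectives, which show that the upper bound stated in [MLR, 2020] cannot hold in that case. (3) A family of algorithms matching both bounds. It has $\lambda=O(1)$ everywhere, and $\lambda\to1$ when all regrets are large compared with $\sqrt{kn}$.

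### 1.1 Related Works

**MAB problems.** The single-objective minimax regret is $\Theta(\sqrt{kn})$ [Audibert and Bubeck, 2009; Lattimore and Szepesvári, 2020]. Our index subroutine uses a bonus inversely proportional to the number of pulls, a form used by Simchi-Levi et al. [2022]. We analyze it through the largest underestimation of the comparator arm, as in the analysis of MOSS. Our test is a one-sided version of the sequential probability ratio test of Wald [1945]. Garivier et al. [2016] use sequential tests in explore-then-commit strategies. Accumulating a surplus to pay for exploration also appears in conservative bandits [Wu et al., 2016]. Lattimore [2015] characterizes a different Pareto front, whose coordinates are the regrets against individual arms.

**Multi-objective MAB.** The closest work is [MLR, 2020]. We adopt its model and its plan of screening arms on the primary objective before optimizing the secondary one. Our first lower bound refines its two-armed construction. Tekin and Turğay [2018] study two objectives with contexts, and their bound specializes to $\tilde O(n^{2/3})$ on both.

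Hüyük and Tekin [2019] call our regret *priority-free*. Without prior information, they prove $\tilde O(n^{2/3})$ for a different, *priority-based* regret. They observe that exact ties cannot be identified and that their bound does not carry over to priority-free regret. Our Theorem 3.5 quantifies this obstacle for all algorithms.

Xue et al. [2026] obtain $\tilde O((1+L+\dots+L^{i-1})\sqrt{kn})$ on objective $i$, given a bound $L$ on the rate at which objectives trade against each other. Xue et al. [2025] treat Lipschitz bandits under a similar condition. We make no such assumption. For bandits with cost subsidy, Sinha et al. [2021] prove a lower bound of order $k^{1/3}n^{2/3}$ from instances similar to those in Theorem 3.4. We know of no earlier result giving the leading constant of the multi-level front.

## 2 Problem Settings

### 2.1 Notation and definitions

We write $[k]=\{1,\dots,k\}$, $z^+=\max(z,0)$, and $\mathbf 1$ for the all-ones vector. Vector inequalities are componentwise, and logarithms are natural. A centered variable $\xi$ is $c$-subgaussian if $\mathbb E e^{t\xi}\le e^{c^2t^2/2}$ for all real $t$. The letter $C$ denotes an absolute constant that may change from line to line.

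### 2.2 Problem Definition

Fix $n\ge k\ge2$ and $l\ge2$. An instance $\nu$ assigns to each arm $a\in[k]$ a distribution $\nu_a$ on $\mathbb R^l$ with mean $\mu_a\in[-1,1]^l$. Each centered marginal is 1-subgaussian, and the coordinates may be arbitrarily dependent. Let $\mathcal B$ be the class of these instances.

In round $t$ an algorithm chooses an arm $A_t$ and observes a fresh sample from $\nu_{A_t}$. Algorithms know $n$ and may randomize. Let $a^*$ be an arm with lexicographically largest mean. The worst-case regret of an algorithm $\mathcal A$ on objective $i$ is
$$
R_n^{(i)}(\mathcal A)=\sup_{\nu\in\mathcal B}\ \mathbb E\sum_{t=1}^n\big(\mu_{a^*}^{(i)}-\mu_{A_t}^{(i)}\big)\ \le\ 2n .
$$
As in [MLR, 2020], the summands can be negative when $i\ge2$. Write $R_n(\mathcal A)$ for the vector of these regrets, and $\mathcal R_n$ for the set of such vectors over all algorithms.

A vector *dominates* another if it is componentwise no larger and the two differ. The regret Pareto front consists of the undominated points of the closure of $\mathcal R_n$. An algorithm is *$\lambda$-Pareto optimal* if no vector in $\mathcal R_n$ dominates $R_n(\mathcal A)/\lambda$. A set of such algorithms is *complete* if every point of the front is dominated by $R_n(\mathcal A)/\lambda$ for some member $\mathcal A$.

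By Theorem 15.2 of Lattimore and Szepesvári [2020], every single-objective algorithm has regret at least $\sqrt{(k-1)n}/27$ on some unit-variance Gaussian instance with means in $[0,1]$. Making all other objectives identically zero gives
$$
R_n^{(i)}(\mathcal A)\ge\sqrt{kn}/39\qquad\text{for every }\mathcal A\text{ and }i. \tag{1}
$$

## 3 Results

Let $\mathcal P$ be the set of vectors $\rho\in(0,\infty)^l$ that satisfy
$$
\rho_1^2\,\rho_j\ \ge\ \frac2e\,(k-1)\,n^2\qquad\text{for }j=2,\dots,l, \tag{P1}
$$
$$
\sum_{j\in J}\rho_j\ \ge\ 2n\,(|J|-1)\qquad\text{for }J\subseteq\{2,\dots,l\}\text{ with }|J|\le k. \tag{P2}
$$
Condition (P2) is vacuous when $l=2$.

**Theorem 3.1.** *There is an absolute constant $C$ such that the following hold for all $n\ge k\ge2$ and $l\ge2$.*

*(a) Every algorithm $\mathcal A$ satisfies $R_n(\mathcal A)+2\sqrt{kn}\,\mathbf 1\in\mathcal P$.*

*(b) For every $\rho\in\mathcal P$ and $\gamma\in(0,1]$, one of the algorithms of Section 3.2 satisfies*
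$$
R_n(\mathcal A)\le(1+\gamma)\rho+C\gamma^{-9}\sqrt{kn}\,\mathbf 1 .
$$

**Corollary 3.2.** *Let $\rho$ lie in the closure of $\mathcal R_n$, and put $\kappa=\min_i\rho_i/\sqrt{kn}$. One of the algorithms of Section 3.2 satisfies*
$$
R_n(\mathcal A)\le(1+C\kappa^{-1/10})\,\rho .
$$
*In particular, these algorithms include a complete set of $\lambda$-Pareto optimal algorithms for an absolute constant $\lambda$.*

**Corollary 3.3.** *Let $n/k\to\infty$, where $k$ and $l$ may vary with $n$.*

*(a) If $l=2$, $\rho_1/\sqrt{kn}\to\infty$ and $\rho_1=o(k^{1/4}n^{3/4})$, then*
$$
\inf\big\{R_n^{(2)}(\mathcal A):R_n^{(1)}(\mathcal A)\le\rho_1\big\}\sim\frac{2(k-1)n^2}{e\rho_1^2}.
$$

*(b) The best common bound on all objectives is*
$$
\inf_{\mathcal A}\max_iR_n^{(i)}(\mathcal A)\sim
\begin{cases}
\big(2(k-1)n^2/e\big)^{1/3},& l=2,\\[2pt]
2n\big(1-1/\min\{k,l-1\}\big),& l\ge3.
\end{cases}
$$

Section 3.1 proves the lower bounds, and Section 3.2 presents the algorithms. The appendix gives their analysis and completes the proofs of the three statements above.

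### 3.1 Lower Bounds

In this section $N_a$ is the total number of pulls of arm $a$.

#### 3.1.1 The trade-off between two objectives

**Theorem 3.4.** *For every algorithm $\mathcal A$ and every $j\ge2$,*
$$
\big(R_n^{(1)}(\mathcal A)+2\sqrt n\big)^2\,\max\big\{R_n^{(j)}(\mathcal A),\,2(k-1)\big\}\ \ge\ \frac2e(k-1)n^2 .
$$

*Proof.* Put $u=\max\{1,R_n^{(j)}(\mathcal A)/(2(k-1))\}\in[1,n]$ and $\Delta=u^{-1/2}$.

**The hard instances.** In the first instance, every primary reward is $\mathcal N(0,1)$. On objective $j$, arm 1 always pays $1$ and the other arms always pay $-1$. All remaining rewards are zero. Write $\mathbb E_0$ for expectation under this instance. Arm 1 is optimal, so $2\sum_{a\ne1}\mathbb E_0N_a\le R_n^{(j)}(\mathcal A)$. Hence some arm $a\ne1$ has $\mathbb E_0N_a\le u$.

The second instance, with expectation $\mathbb E_1$, changes the primary reward of this arm to $\mathcal N(\Delta,1)$. Thus
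$$
R_n^{(1)}(\mathcal A)\ge\Delta\,\mathbb E_1[n-N_a].
$$

**Change of measure.** Let $\Lambda$ be the log-likelihood ratio of the history under the second instance against the first. Then $\mathbb E_0\Lambda=-\Delta^2\mathbb E_0N_a/2\ge-1/2$.

Concavity of the logarithm and the inequality $\log(1+z)\le\sqrt z$ give
$$
\log(n-N_a+u)\ge\log(n+u)-\frac{N_a}{n}\log\Big(1+\frac nu\Big)\ge\log n-\frac{N_a}{\sqrt{nu}} .
$$
By Jensen's inequality,
$$
\mathbb E_1[n-N_a]+u=\mathbb E_0\big[(n-N_a+u)e^{\Lambda}\big]\ge n\,e^{-1/2-\sqrt{u/n}}\ge\frac{n-\sqrt{nu}}{\sqrt e}.
$$
Multiplying by $\Delta$ and using $u\le n$, we obtain
$$
R_n^{(1)}(\mathcal A)\ge\frac n{\sqrt{eu}}-\sqrt{n/e}-\sqrt u\ge\frac n{\sqrt{eu}}-2\sqrt n .
$$
Rearranging and squaring proves the claim. □

#### 3.1.2 Three or more objectives

**Theorem 3.5.** *For every algorithm $\mathcal A$, the vector $R_n(\mathcal A)$ satisfies (P2).*

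*Proof.* Let $J=\{j_1,\dots,j_p\}$ with $1\le p\le k$. For $b\in[p]$ and $\delta\in[0,1]$, define an instance as follows. The primary reward of arm $a$ is $\mathcal N(\delta\,\mathbb I\{a=b\},1)$. For each $c\in[p]$, arm $c$ pays $1$ on objective $j_c$ and the other arms pay $-1$. All remaining rewards are zero.

If $\delta>0$, arm $b$ is the unique optimal arm, so
$$
R_n^{(j_b)}(\mathcal A)\ge2\,(n-\mathbb E_{b,\delta}N_b).
$$
At $\delta=0$ the instance does not depend on $b$; write $\mathbb E_0$ for its expectation. The KL divergence between the laws of the history at $0$ and at $\delta$ is at most $n\delta^2/2$. By Pinsker's inequality, $\mathbb E_{b,\delta}N_b\to\mathbb E_0N_b$ as $\delta\downarrow0$. Sum over $b$ and use $\sum_b\mathbb E_0N_b\le n$. □

In particular, $R_n^{(2)}+R_n^{(3)}\ge2n$ already holds with two arms. Proposition 3.7 of [MLR, 2020], with $k=2$, $l=3$ and all tolerances equal to $n^{-1/3}$, would make both regrets $O(n^{2/3}\log n)$. That proposition therefore fails for three or more objectives. Its proof needs the optimal arm to survive every stage. However, an arm that is slightly worse on objective 1 and much better on objective 2 can survive the first stage and then eliminate the optimal arm in the second.

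### 3.2 Algorithms that attain the front

We start with two objectives, and write $X$ and $Y$ for the primary and secondary reward of a pull. Algorithm 1 aims at primary regret $r\sqrt{kn}$. It calls the single-objective policy Index (Algorithm 2). Each stage forms its sums from its own pulls only, and each call to Index starts afresh with all arms active.

> **Algorithm 1: Scalarize, test and exploit**
>
> **Input:** $r\ge1$.
>
> Replace $r$ by $\min\{r,(n/k)^{1/4}\}$ and set $q=\lfloor r^{1/9}\rfloor$. If $q=1$, run $\mathrm{Index}(X,n)$ for all $n$ rounds and stop. Otherwise set
> $$\varepsilon=r\sqrt{k/n},\qquad d=\sqrt e\,\varepsilon,\qquad w=q^6d/16,\qquad m=\lceil k/\varepsilon^2\rceil,$$
> $$n_1=q^{10}m,\qquad n_2=q^4m,\qquad n_3=q^3m.$$
>
> **Stage 1 (baseline).** Run $\mathrm{Index}\big(\frac{X+wY}{1+w},n_1\big)$ for $n_1$ rounds. Let $\hat x$ be the average primary reward received.
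>
> **Stage 2 (tests).** For $a=1,\dots,k$ in turn, pull arm $a$ until its rewards satisfy $\sum(X-\hat x-d/2)\le-1/(2d)$. End the stage when all $k$ tests have finished or $n_2$ rounds have been used.
>
> **Stage 3 (repair).** If all tests finished, set $z=\hat x$. Otherwise run $\mathrm{Index}(X,n_3)$ for $n_3$ rounds, and let $z$ be the average primary reward received.
>
> **Stage 4 (exploitation).** Set $\theta=z-\varepsilon/q$ and run $\mathrm{Index}(Y,n)$ for the remaining rounds. Deactivate an arm as soon as its rewards satisfy $\sum(X-\theta)\le-q^2/\varepsilon$. If no arm remains active, finish with a new call to $\mathrm{Index}(X,n)$.

> **Algorithm 2: $\mathrm{Index}(V,N)$**
>
> **Input:** a scalar reward signal $V$ and an integer $N\ge k$.
>
> For each arm $a$, keep its number of pulls $T_a$ and the sum $S_a$ of its $V$-rewards. In each round, pull an active arm maximizing $(S_a+\sqrt{N/k})/T_a$. The index is $+\infty$ when $T_a=0$, and ties go to the lowest-numbered arm.

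#### 3.2.1 Analysis of the Algorithm

**Theorem 3.6.** *There is an absolute constant $C_0\ge3$ such that, for $l=2$ and every $r\ge1$, Algorithm 1 satisfies*
$$
R_n^{(1)}\le B_1(r):=(1+C_0r^{-1/9})\,r\sqrt{kn},
$$
$$
R_n^{(2)}\le B_2(r):=(1+C_0r^{-1/9})\,\frac{2(k-1)n}{e\,k\,r^2}+C_0\sqrt{kn}.
$$

*Proof sketch.* Suppose the baseline lies $G$ below the best primary mean. The probability that the test of the optimal arm finishes is at most $e^{1/2-G/d}$. Keeping the baseline therefore costs at most $\sup_GGe^{1/2-G/d}=\varepsilon$ per round on the primary objective.

When $G$ is near zero, each test takes at most about $1/d^2=1/(e\varepsilon^2)$ pulls in expectation. Only $k-1$ of the tests cost secondary regret, at a rate of at most $2$ per pull. A larger $G$ adds at most $16n_2G/d$ to the secondary regret of Stages 2 and 3. The weight $w$ is chosen so that Stage 1 gains this amount in expectation, up to lower-order terms. The full proof is in Appendix A.2.

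#### 3.2.2 Extension to any number of objectives

For general $l$, we run Algorithm 1 with $X$ equal to the primary reward and with a randomly chosen signal $Y$. There are two kinds of signal. The *signal of objective $j$* is the $j$th reward. The *signal of arm $b$* is the artificial reward $2\,\mathbb I\{A_t=b\}-1$.

**Proposition 3.7.** *Let $p_2,\dots,p_l\ge0$, and suppose that any $k$ or fewer of these numbers sum to at most one. For every $r\ge1$, there is a random choice of signal for which*
$$
R_n^{(1)}\le B_1(r),\qquad R_n^{(j)}\le2n(1-p_j)+B_2(r)\quad(j=2,\dots,l).
$$

*Proof.* Let $\alpha$ be the $k$th largest of the $p_j$, with $\alpha=0$ if $l-1<k$. Choose the signal of objective $j$ with probability $(p_j-\alpha)^+$, and the signal of each arm with probability $\alpha$. These probabilities add up to the sum of the $\min\{k,l-1\}$ largest $p_j$, which is at most one. Give any remaining probability to the signal of objective 2.

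Every signal defines a two-objective instance to which Theorem 3.6 applies. This proves the bound on $R_n^{(1)}$.

Fix an instance and $j\ge2$. Under the signal of objective $j$, the two-objective comparator maximizes $\mu_a^{(j)}$ among the arms with the largest primary mean. Since $a^*$ is one of those arms, the regret on objective $j$ is at most $B_2(r)$.

Under the signal of arm $a^*$, the comparator is $a^*$ itself, so $2\,\mathbb E[n-N_{a^*}]\le B_2(r)$. All gaps are at most $2$, so the regret on objective $j$ is again at most $B_2(r)$.

One of these two signals is chosen with probability at least $(p_j-\alpha)^++\alpha\ge p_j$. Under any other signal the regret is at most $2n$. □

## 4 Summary

Conditions (P1) and (P2) describe the achievable worst-case regrets of multi-level bandits up to a factor $1+\gamma$ and an additive term $C\gamma^{-9}\sqrt{kn}$. This replaces the factor $O(k\log(nk))$ by an absolute constant, and gives the exact leading term wherever all regrets are large compared with $\sqrt{kn}$.

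We have not optimized the absolute constants, which are large, or the exponent $9$. Where some regret is of order $\sqrt{kn}$, Corollary 3.2 gives only a constant factor. An exact answer there would also determine the minimax constant of ordinary subgaussian bandits. Finally, our analysis uses negative secondary regret. We do not know whether the constant $2/e$ remains correct if each gap is replaced by its positive part.

## 5 Bibliography

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

A. Garivier, E. Kaufmann, and T. Lattimore. On explore-then-commit strategies. In *NIPS*, 2016.

A. Hüyük and C. Tekin. Lexicographic multiarmed bandit. arXiv:1907.11605, 2019.

T. Lattimore. The Pareto regret frontier for bandits. In *NIPS*, 2015.

T. Lattimore and Cs. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[MLR] *Multi-level regret minimization for multi-armed bandits*. Manuscript, 29 November 2020.

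D. Simchi-Levi, Z. Zheng, and F. Zhu. A simple and optimal policy design with safety against heavy-tailed risk for stochastic bandits. arXiv:2206.02969, 2022.

D. Sinha, K. A. Sankararaman, A. Kazerouni, and V. Avadhanula. Multi-armed bandits with cost subsidy. In *AISTATS*, 2021. arXiv:2011.01488.

C. Tekin and E. Turğay. Multi-objective contextual multi-armed bandit with a dominant objective. *IEEE Transactions on Signal Processing*, 66(14):3799–3813, 2018.

A. Wald. Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics*, 16(2):117–186, 1945.

Y. Wu, R. Shariff, T. Lattimore, and Cs. Szepesvári. Conservative bandits. In *ICML*, 2016.

B. Xue, J. Cheng, F. Liu, Y. Wang, L. Zhang, and Q. Zhang. Lexicographic Lipschitz bandits: New algorithms and a lower bound. *Journal of Machine Learning Research*, 26(223):1–56, 2025.

B. Xue, Y. Wan, Z. Lu, and Q. Zhang. Beyond the lower bound: Bridging regret minimization and best arm identification in lexicographic bandits. In *AAAI*, 2026. arXiv:2511.05802.

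## Appendix

### A.1 The index policy and the sequential test

We generate rewards by giving each arm an infinite i.i.d. sequence of reward vectors for each call to Index, and another for Stage 2. All these sequences are independent. This leaves the law of the interaction unchanged.

We use two standard facts. First, the noise of a signal in each round is conditionally centered and 1-subgaussian, so its conditional variance is at most one. Its average over a fixed number $N$ of adaptively chosen pulls is $N^{-1/2}$-subgaussian, and has expected absolute value at most $N^{-1/2}$.

Second, if $\xi_1,\xi_2,\dots$ are i.i.d., centered and 1-subgaussian, then for $h,\beta>0$,
$$
\mathbb P\Big(\exists s\ge1:\ \sum_{i\le s}(\xi_i+\beta)\le-h\Big)\le e^{-2h\beta}. \tag{2}
$$
This is Ville's maximal inequality for the nonnegative supermartingale $\exp(-2\beta\sum_{i\le s}\xi_i-2\beta^2s)$.

In the next two lemmas, $V$ is a signal with means $v_a\in[-1,1]$ and 1-subgaussian noise, and $N\ge k$. The random time $\sigma\le N$ is a stopping time for the full history. As in Algorithm 2, $T_a$ and $S_a$ are the current pull count and $V$-sum of arm $a$.

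**Lemma A.1.** *Let $v\in[-1,1]$ and $h\ge0$, and let $Z\ge0$ be any random variable. Suppose that in every round $t\le\sigma$, the chosen arm $a$ satisfies $S_a\ge T_a(v-Z)-h$ just before it is pulled. Then*
$$
\mathbb E\sum_{t\le\sigma}(v-v_{A_t})\le N\,\mathbb EZ+kh+3\sqrt{kN}.
$$

*Proof.* Write $V_t=v_{A_t}+\xi_t$. For each arm pulled by time $\sigma$, apply the hypothesis just before its last such pull. Its earlier pulls contribute at most $T_aZ+h$ to $\sum_{t\le\sigma}(v-V_t)$. Its last pull, in round $t$ say, contributes at most $2+|\xi_t|$. There are at most $k$ last pulls, so the Cauchy–Schwarz inequality gives
$$
\sum_{t\le\sigma}(v-V_t)\le NZ+kh+2k+\Big(k\sum_{t\le\sigma}\xi_t^2\Big)^{1/2}.
$$
Take expectations, using $\mathbb E\sum_{t\le\sigma}\xi_t=0$, $\mathbb E\sum_{t\le\sigma}\xi_t^2\le N$ and $k\le\sqrt{kN}$. □

**Lemma A.2.** *Run $\mathrm{Index}(V,N)$, with arms deactivated by any rule based on the history. If arm $b$ is active at the start of every round $t\le\sigma$, then*
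$$
\mathbb E\sum_{t\le\sigma}(v_b-v_{A_t})\le5\sqrt{kN}.
$$

*Proof.* Put $h=\sqrt{N/k}$. Let $\xi_1,\xi_2,\dots$ be the noise sequence of arm $b$, and define
$$
Z=\sup_{s\ge1}\Big(-\frac{h+\xi_1+\dots+\xi_s}{s}\Big)^+ .
$$
By (2), $\mathbb P(Z>\beta)\le e^{-2h\beta}$, so $\mathbb EZ\le1/(2h)$. The index of $b$ is always at least $v_b-Z$. While $b$ is active, so is the index of the chosen arm. The hypothesis of Lemma A.1 therefore holds with $v=v_b$; it is trivial when $T_a=0$. The resulting bound is $(\frac12+1+3)\sqrt{kN}$. □

**Lemma A.3.** *Let $0<d\le1/100$ and $g\in\mathbb R$. For i.i.d. centered 1-subgaussian $\xi_i$, define*
$$
\tau=\inf\Big\{s\ge1:\ \sum_{i\le s}\big(g+\xi_i-d/2\big)\le-\frac1{2d}\Big\}.
$$

*(a) We have $g^+\,\mathbb P(\tau<\infty)\le d/\sqrt e$.*

*(b) If $g\le d/4$, then $\displaystyle\mathbb E\tau\le1+\frac{1+4\sqrt d}{d(d-2g)}$.*

*Proof.* (a) If $g\le d/2$, use $\sqrt e<2$. Otherwise (2) gives $g\,\mathbb P(\tau<\infty)\le ge^{1/2-g/d}$, which is largest at $g=d$.

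(b) Put $\beta=d/2-g\ge d/4$. Fix a positive integer $H$ and let $T=\min\{\tau,H\}$. The test has not stopped after $T-1$ samples, so
$$
\beta(T-1)\le\frac1{2d}+\sum_{i\le T}\xi_i-\xi_T .
$$
The sum has mean zero. For the last term, Jensen's inequality and Wald's identity give
$$
\exp\big(\mathbb E[-\xi_T]\big)\le\mathbb E\sum_{i\le T}e^{-\xi_i}\le\sqrt e\,\mathbb ET .
$$
Since $\log y\le d^2y-1+2\log(1/d)$ for $y>0$, it follows that
$$
\mathbb E[-\xi_T]\le d^2(\mathbb ET-1)+2\log(1/d).
$$
Now $d^2\le4d\beta$ and $4d\log(1/d)\le3\sqrt d$. Therefore
$$
\beta(1-4d)(\mathbb ET-1)\le\frac{1+3\sqrt d}{2d}.
$$
For $d\le1/100$ we have $1+3\sqrt d\le(1-4d)(1+4\sqrt d)$. Divide by $\beta(1-4d)$ and let $H\to\infty$. □

### A.2 Proof of Theorem 3.6

**Preliminary reductions.** It suffices to treat $r\le(n/k)^{1/4}$. Indeed, $B_1$ is increasing, and $B_2((n/k)^{1/4})=O(\sqrt{kn})$, so larger inputs are covered by enlarging $C_0$.

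If $q=1$, then $r<512$. Lemma A.2 gives $R_n^{(1)}\le5\sqrt{kn}$, and $R_n^{(2)}\le2n$ always holds. Both claims follow for large enough $C_0$.

Assume from now on that $q\ge2$. Since $\sqrt{k/n}\le r^{-2}$, we have $\varepsilon\le1/r\le q^{-9}$. In particular $d\le1/100$ and $w\le1$. Also $k/\varepsilon^2=n/r^2$ and $q^9\le r\le(2q)^9$, so
$$
k\le\frac{k}{\varepsilon^2}\le m\le\frac{2k}{\varepsilon^2},\qquad \frac{q^{18}m}{2}\le n\le(2q)^{18}m. \tag{3}
$$
Hence $n_1+n_2+n_3\le3q^{10}m<n$, and the first three stages fit in the horizon.

Fix an instance. Let $x_a$ be the primary means, $x^*=x_{a^*}$ and $\Delta_a=x^*-x_a\ge0$. Write $R_s^X$ and $R_s^Y$ for the expected primary and secondary regret incurred in Stage $s$. Set $G=x^*-\hat x$, and let $\mathcal F$ be the history of Stage 1.

Let $\tau_a\in\mathbb N\cup\{\infty\}$ be the length that the test of arm $a$ would have if it were run without a budget. Conditionally on $\mathcal F$, this is the stopping time of Lemma A.3 with $g=G-\Delta_a$. Let $\hat x'$ be the average that Stage 3 would obtain if it were run. Our sampling convention defines these variables on every outcome.

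**Step 1: the baseline.** By convexity of the exponential, a convex combination of 1-subgaussian variables is 1-subgaussian, whatever their dependence. Lemma A.2 with $b=a^*$ therefore gives
$$
R_1^X+wR_1^Y\le5(1+w)\sqrt{kn_1}\le10q^5m\varepsilon . \tag{4}
$$
Put $D=R_1^X/n_1\ge0$. Since $n_1/w=16n_2/d$, dividing (4) by $w$ yields
$$
R_1^Y\le\frac{160m}{q}-\frac{16n_2}{d}\,D. \tag{5}
$$
The variable $G$ is the average primary gap in Stage 1, which is nonnegative, minus the average primary noise. Consequently
$$
\mathbb EG^+\le D+n_1^{-1/2}\le D+\varepsilon/q^5 . \tag{6}
$$
Finally, (4) and $R_1^Y\ge-2n_1$ give $D\le2w+10\varepsilon/q^5$. Together with (6), this shows
$$
D\le Cq^6\varepsilon,\qquad\mathbb EG^+\le Cq^6\varepsilon . \tag{7}
$$

**Step 2: secondary regret in Stages 1–3.** Let $M$ count the pulls of arms other than $a^*$ in Stages 2 and 3. Stage 3 makes pulls only if Stage 2 used $n_2=qn_3$ rounds, in which case $\sum_a\tau_a\ge qn_3$. Thus
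$$
M\le2n_2\qquad\text{and}\qquad M\le\sum_{a\ne a^*}\tau_a+\frac1q\sum_a\tau_a . \tag{8}
$$

Suppose $G\le d/4$. Apply Lemma A.3(b), using $G-\Delta_a\le G^+$ and the inequality $(1-y)^{-1}\le1+2y$ on $[0,1/2]$. For every arm,
$$
\mathbb E[\tau_a\mid\mathcal F]\le\frac{1+5\sqrt d}{d^2}\Big(1+\frac{4G^+}{d}\Big)\le\frac{1+5\sqrt d}{d^2}+\frac{6G^+}{d^3}.
$$
We have $k-1+k/q\le\min\{2k,\,(k-1)(1+2/q)\}$, as well as $\sqrt d\le C/q$ and $12k/d^2\le8n_2$. The second bound in (8) therefore gives
$$
\mathbb E[M\mid\mathcal F]\le\Big(1+\frac Cq\Big)\frac{k-1}{d^2}+\frac{8n_2}{d}\,G^+ . \tag{9}
$$
If $G>d/4$, then (9) follows from the first bound in (8). So (9) always holds.

Each pull counted by $M$ costs at most $2$ on the secondary objective. By (6) and (9),
$$
R_2^Y+R_3^Y\le\Big(1+\frac Cq\Big)\frac{2(k-1)}{d^2}+\frac{16n_2}{d}\,D+\frac{16m}{q}.
$$
Adding (5) cancels the term in $D$:
$$
R_1^Y+R_2^Y+R_3^Y\le\Big(1+\frac Cq\Big)\frac{2(k-1)}{d^2}+\frac{176m}{q}. \tag{10}
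$$

**Step 3: the threshold.** The algorithm keeps the baseline only if the test of $a^*$ finishes. Hence
$$
(x^*-z)^+\le G^+\,\mathbb I\{\tau_{a^*}<\infty\}+(x^*-\hat x')^+ .
$$
By Lemma A.3(a), applied conditionally on $\mathcal F$, the first term has expectation at most $d/\sqrt e=\varepsilon$. By Lemma A.2 and the argument for (6), the second has expectation at most $5\sqrt{k/n_3}+n_3^{-1/2}\le6\varepsilon/q$. Therefore
$$
\mathbb E(x^*-\theta)^+\le(1+7/q)\,\varepsilon . \tag{11}
$$

Each of $\hat x$ and $\hat x'$ is at most $x^*$ plus an average of noise over a fixed number of rounds, and that number is at least $n_3$. Since $z\in\{\hat x,\hat x'\}$,
$$
\mathbb P\Big(z>x^*+\frac{\varepsilon}{2q}\Big)\le2\exp\Big(-\frac{n_3\varepsilon^2}{8q^2}\Big)\le2e^{-q/8}.
$$
Outside this event, $x^*-\theta\ge\varepsilon/(2q)$. Given the first three stages, (2) with $h=q^2/\varepsilon$ then bounds the probability of deactivating $a^*$ by $e^{-q}$. Altogether,
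$$
\mathbb P(a^*\text{ is deactivated in Stage 4})\le3e^{-q/8}. \tag{12}
$$

**Step 4: total secondary regret.** Condition on the first three stages. Apply Lemma A.2 to Stage 4 with $b=a^*$, stopping when $a^*$ is deactivated or the horizon is reached. Any later rounds cost at most $2n$ in total. By (12) and (3),
$$
R_4^Y\le5\sqrt{kn}+6ne^{-q/8}\le5\sqrt{kn}+\frac{Cm}{q},
$$
because $q^{19}e^{-q/8}$ is bounded. Add (10), and use $m\le4(k-1)/\varepsilon^2$ and $d^2=e\varepsilon^2$:
$$
\sum_{s=1}^4R_s^Y\le\Big(1+\frac Cq\Big)\frac{2(k-1)}{e\varepsilon^2}+5\sqrt{kn}. \tag{13}
$$

**Step 5: total primary regret.** By (7), $R_1^X=n_1D\le Cq^{16}m\varepsilon$.

In Stage 2, the arms with $\Delta_a\le2G^+$ together contribute at most $2n_2G^+$. Any other arm has $g=G-\Delta_a\le-\Delta_a/2<0$, so Lemma A.3(b) gives $\Delta_a\mathbb E[\tau_a\mid\mathcal F]\le2+2/d$. By (7) and $k/\varepsilon\le m\varepsilon$,
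$$
R_2^X\le2n_2\,\mathbb EG^++k(2+2/d)\le Cq^{10}m\varepsilon .
$$
Lemma A.2 gives $R_3^X\le5\sqrt{kn_3}\le5q^2m\varepsilon$.

For Stage 4, again condition on the first three stages. An active arm with $T_a$ pulls in this stage has primary reward sum at least $T_a\theta-q^2/\varepsilon$. Until all arms are inactive or the horizon is reached, Lemma A.1 therefore applies with
$$
V=X,\qquad v=x^*,\qquad Z=(x^*-\theta)^+,\qquad h=q^2/\varepsilon,\qquad N=n.
$$
The final call to $\mathrm{Index}(X,n)$, if there is one, adds at most $5\sqrt{kn}$ by Lemma A.2. By (11),
$$
R_4^X\le(1+7/q)\,n\varepsilon+q^2m\varepsilon+8\sqrt{kn}.
$$
We have $q^{16}m\le2n/q^2$ by (3), and $\sqrt{kn}=n\varepsilon/r\le n\varepsilon/q$. Summing over the stages gives
$$
\sum_{s=1}^4R_s^X\le(1+C/q)\,n\varepsilon . \tag{14}
$$

Substituting $\varepsilon=r\sqrt{k/n}$ and $1/q\le2r^{-1/9}$ into (13) and (14) proves the theorem. □

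### A.3 Proof of Theorem 3.1

(a) Theorem 3.4 gives (P1), because $2\sqrt n$ and $2(k-1)$ are both at most $2\sqrt{kn}$. Theorem 3.5 gives (P2).

(b) Put $r_0=(C_0/\gamma)^9$ and $r=\max\{r_0,\rho_1/\sqrt{kn}\}$. Then $C_0r^{-1/9}\le\gamma$, so
$$
B_1(r)\le(1+\gamma)\rho_1+2r_0\sqrt{kn}.
$$
This is the required bound on the primary objective, whichever signal is used. Condition (P1) and $r\ge\rho_1/\sqrt{kn}$ give
$$
B_2(r)\le(1+\gamma)\rho_j+C_0\sqrt{kn}\qquad(j\ge2). \tag{15}
$$
Since $r\ge r_0$, we also have
$$
B_2(r)\le2n/r_0^2+C_0\sqrt{kn}\le\gamma^2n+C_0\sqrt{kn}. \tag{16}
$$

**Case 1: $\rho_j\le\gamma n$ for some $j\ge2$.** Apply Proposition 3.7 with $p_j=1$ and all other entries zero. Objective $j$ is covered by (15). For any other $i\ge2$, condition (P2) with $J=\{i,j\}$ gives $\rho_i\ge(2-\gamma)n$. Hence
$$
R_n^{(i)}\le2n\le(1+\gamma)(2-\gamma)n\le(1+\gamma)\rho_i .
$$

**Case 2: $\rho_j>\gamma n$ for all $j\ge2$.** Set $p_j=(1-\rho_j/(2n))^+$. Condition (P2), applied to sets of indices with $p_j>0$, shows that any $k$ or fewer of the $p_j$ sum to at most one. Proposition 3.7 and (16) give
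$$
R_n^{(j)}\le\rho_j+\gamma^2n+C_0\sqrt{kn}\le(1+\gamma)\rho_j+C_0\sqrt{kn}. \qquad\square
$$

### A.4 Proofs of the corollaries

*Proof of Corollary 3.2.* Inequality (1) and Theorem 3.1(a) pass to limits. Thus $\kappa\ge1/39$ and $\rho+2\sqrt{kn}\,\mathbf 1\in\mathcal P$. Apply Theorem 3.1(b) to this vector with $\gamma=\min\{1,\kappa^{-1/10}\}$. Since $\sqrt{kn}\,\mathbf 1\le\rho/\kappa$, we obtain
$$
R_n(\mathcal A)\le\Big(1+\gamma+\frac{4+C\gamma^{-9}}{\kappa}\Big)\rho\le(1+C\kappa^{-1/10})\rho .
$$
Choose an absolute constant $\lambda$ strictly larger than the last factor at $\kappa=1/39$. Then $R_n(\mathcal A)/\lambda$ dominates $\rho$. If $\rho$ is on the front, no vector of $\mathcal R_n$ can dominate $R_n(\mathcal A)/\lambda$, since it would also dominate $\rho$. Taking one such algorithm for each point of the front gives a complete set of $\lambda$-Pareto optimal algorithms. □

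*Proof of Corollary 3.3.* (a) Both $\rho_1$ and $(k-1)n^2/\rho_1^2$ are of larger order than $\sqrt{kn}$, so Theorem 3.1(a) gives the lower bound. For the upper bound, choose $r$ with $B_1(r)=\rho_1$. Then $r\to\infty$ and $r\sqrt{kn}\sim\rho_1$, so $B_2(r)\sim2(k-1)n^2/(e\rho_1^2)$.

(b) The set $\mathcal P$ is closed under increasing coordinates. The least $v$ with $v\mathbf 1\in\mathcal P$ is
$$
v=\max\Big\{\big(2(k-1)n^2/e\big)^{1/3},\ 2n\big(1-1/\min\{k,l-1\}\big)\Big\}.
$$
Since $v/\sqrt{kn}\to\infty$, Theorem 3.1 with $\gamma=(v/\sqrt{kn})^{-1/10}$ shows that the minimax value is $(1+o(1))v$. For $l=2$, the second entry of the maximum is zero. For $l\ge3$, it is at least $n$, while the first entry is $o(n)$. □
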